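\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{On strict sub-Gaussianity, symmetry and Rolle's theorem\\
for standard bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arbel, Marchal and Nguyen stated that a Bernoulli, beta, binomial, Kumaraswamy or triangular random variable is strictly sub-Gaussian exactly when it is symmetric. We treat these families by one short argument, which uses Rolle's theorem and no moment beyond the third. It shows that, in all five, strict sub-Gaussianity is equivalent to the vanishing of the third cumulant. This proves their statement for four families and corrects it for the fifth: an asymmetric Kumaraswamy variable can be strictly sub-Gaussian. The same argument proves that their asymmetric three-point example is strictly sub-Gaussian, which they had checked on a plot.
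\end{abstract}

\section{Introduction}

Throughout, $X$ is a bounded, non-constant random variable with mean $\mu$, variance $\Var[X]$ and third cumulant $\kappa_3=\E[(X-\mu)^3]$. Its \textit{optimal proxy variance} $\sigma_\opt^2$ is the least $\sigma^2$ for which
\begin{equation}\label{eq:def}
\E[\e^{\lambda(X-\mu)}]\le \e^{\sigma^2\lambda^2/2}\quad\text{for all }\lambda\in\R.
\end{equation}
Expanding at $\lambda=0$ gives $\sigma_\opt^2\ge\Var[X]$, and $X$ is \textit{strictly sub-Gaussian} when equality holds. We call $X$ \textit{symmetric} when $X-\mu$ and $\mu-X$ have the same law.

The main equivalence of \citet[Proposition~1.1]{AMN} asserts that these two properties coincide for the Bernoulli, beta, binomial, Kumaraswamy and triangular distributions. It cannot be proved as stated, because one implication is false for the Kumaraswamy family. We prove all the other implications, disprove that one, and supply the condition that replaces it.

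\begin{proposition}\label{prop:main}
For every Bernoulli, beta, binomial, Kumaraswamy or triangular random variable $X$,
\[
X\text{ is symmetric}\ \Longrightarrow\ \kappa_3=0\ \Longleftrightarrow\ X\text{ is strictly sub-Gaussian}.
\]
In the Bernoulli, beta, binomial and triangular families, the three properties are equivalent. The Kumaraswamy family contains an asymmetric, strictly sub-Gaussian distribution.
\end{proposition}

We also prove their second result \citep[Proposition~1.2]{AMN}, using their own three-point examples.

\begin{proposition}\label{prop:neither}
Among bounded random variables,
\begin{itemize}
\item[(i)] symmetry does not imply strict sub-Gaussianity, and
\item[(ii)] strict sub-Gaussianity does not imply symmetry.
\end{itemize}
\end{proposition}

The idea is to count the real zeros of the difference of the two sides of~\eqref{eq:def}, with $\sigma^2=\Var[X]$. If $\kappa_3=0$, the origin is a zero of order at least four. In the cases we need, Rolle's theorem allows only four zeros in all, so the difference cannot change sign.

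Earlier proofs go family by family. \citet{MA} bound all even moments of the symmetric beta law. \citet{AMN} do likewise for the Bernoulli and triangular laws, analyse a differential equation for the uniform law, and rely on numerical evaluation for the Kumaraswamy law and for Proposition~\ref{prop:neither}(ii). For one symmetric law, such as the fair coin, comparing series is of course quick. The gain here is that a single criterion replaces all these arguments, and that it does not use symmetry. By contrast, Newman's criterion, which asks that the characteristic function have only real zeros, rests on Hadamard factorization and applies only to symmetric laws; see \citet{BCG} for it and for extensions.

The tools are classical. Our zero count is Laguerre's proof of the rule of signs \citep[Part~V]{PS}. Comparing laws with matching moments through the crossings of their densities goes back at least to \citet{KN}; see also \citet{DLS} and \citet[Section~8]{BNZ}. In the present setting, \citet{MA} already applied to the difference in~\eqref{eq:Delta} below a differential operator that annihilates the beta or Bernoulli moment generating function. \citet{AMA} count the zeros of a second derivative to treat three equally spaced atoms. What we add is the observation that the bound of four zeros holds in all the required cases.

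Section~\ref{sec:zeros} explains how zeros are counted. Section~\ref{sec:strict} gives the criterion and proves Proposition~\ref{prop:neither}, and Section~\ref{sec:standard} proves Proposition~\ref{prop:main}. Appendix~\ref{sec:app}, on which no proof depends, locates the error in the earlier Kumaraswamy argument.

\section{Counting zeros, and the optimal proxy variance}\label{sec:zeros}

Inequality~\eqref{eq:def} says that the function
\begin{equation}\label{eq:Delta}
\Delta_\sigma(\lambda)=\e^{\mu\lambda+\sigma^2\lambda^2/2}-\E[\e^{\lambda X}]
\end{equation}
is non-negative. For a real-analytic function $F$ on $\R$, let $Z(F)\le\infty$ be the number of its real zeros, counted with multiplicity. Write $D=\mathrm{d}/\mathrm{d}\lambda$.

\begin{lemma}[Rolle's theorem, iterated]\label{lem:rolle}
If $q(x)=(x-x_1)\cdots(x-x_n)$ with $x_1,\dots,x_n$ real, then $Z(F)\le n+Z(q(D)F)$.
\end{lemma}

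\begin{proof}
We have $(D-x_i)F=\e^{x_i\lambda}D(\e^{-x_i\lambda}F)$. By Rolle's theorem, each of the $n$ factors therefore lowers the number of zeros by at most one.
\end{proof}

For a discrete law, we take the atoms as the roots of $q$, so that $q(D)$ annihilates $\E[\e^{\lambda X}]$. For a density, we take the points where it crosses the Gaussian density. Below, an interval may be empty.

\begin{lemma}[Condition based on the density]\label{lem:density}
Let $X$ have density $f=\e^{-V}$ on $(0,1)$ and $f=0$ elsewhere, with $V$ of class $\mathcal{C}^2$. If $\{x\in(0,1):V''(x)<c\}$ is an interval for every $c>0$, then $Z(\Delta_\sigma)\le4$ for every $\sigma>0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the $\mathcal{N}(\mu,\sigma^2)$ density and let $g=\ln(f/\varphi)$ on $(0,1)$. Since $g''=\sigma^{-2}-V''$, the set $\{g''>0\}$ is an interval.

It follows that the open set $U=\{g>0\}$ has at most two components. Otherwise there would be points $y_1<z_1<y_2<z_2<y_3$ with $g(y_i)>0\ge g(z_j)$. By the mean value theorem, $g'$ would take the signs $-,+,-,+$ in this order, and then $g''$ the signs $+,-,+$, which is impossible.

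Let $q(x)$ be the product of $(x-l)(x-r)$ over the components $(l,r)$ of $U$, so that $\deg q\le4$. Both $q$ and $\varphi-f$ are negative on $U$, non-negative off $U$, and positive off $[0,1]$. Differentiating under the integral sign, we get
\[
q(D)\Delta_\sigma(\lambda)=\int_\R \e^{\lambda x}q(x)\big(\varphi(x)-f(x)\big)\,\mathrm{d}x>0
\]
for all $\lambda$, and Lemma~\ref{lem:rolle} applies.
\end{proof}

The next result is a by-product, not needed for Propositions~\ref{prop:main} and~\ref{prop:neither}. Put $\K(\lambda)=\ln\E[\e^{\lambda(X-\mu)}]$ and $h(\lambda)=2\K(\lambda)/\lambda^2$, with $h(0)=\Var[X]$. The function $h$ is analytic, is positive by Jensen's inequality, and tends to $0$ at $\pm\infty$ because $X$ is bounded. Hence it has a maximum, which equals $\sigma_\opt^2$.

\begin{proposition}[Characterization of $\sigma_\opt^2$ by one equation]\label{prop:h}
If $Z(\Delta_\sigma)\le4$ for every $\sigma>0$, then $h$ has exactly one critical point $\lambda_0$, and $\sigma_\opt^2=h(\lambda_0)$.
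\end{proposition}

\begin{proof}
The function $\Delta_\sigma(\lambda)=\e^{\mu\lambda}\big(\e^{\sigma^2\lambda^2/2}-\e^{h(\lambda)\lambda^2/2}\big)$ is the product of $\lambda^2(\sigma^2-h(\lambda))$ and a positive analytic function. Thus $Z(\sigma^2-h)\le2$. If $h'(\lambda_0)=0$, then $h(\lambda_0)-h$ has a double zero at $\lambda_0$, hence no other zero, and it is positive near $\pm\infty$. So any critical point is the unique global maximizer.
\end{proof}

\section{Strict sub-Gaussianity}\label{sec:strict}

\subsection{A criterion based on the third cumulant}

Write $\Delta$ for $\Delta_\sigma$ with $\sigma^2=\Var[X]$. Strict sub-Gaussianity means that $\Delta\ge0$.

\begin{proposition}[Four-zero criterion]\label{prop:criterion}
If $X$ is strictly sub-Gaussian, then $\kappa_3=0$. Conversely, if $\kappa_3=0$ and $Z(\Delta)\le4$, then $X$ is strictly sub-Gaussian.
\end{proposition}

\begin{proof}
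Taylor's formula gives $\e^{-\mu\lambda}\Delta(\lambda)=-\kappa_3\lambda^3/6+O(\lambda^4)$. If $\kappa_3\ne0$, then $\Delta$ changes sign at the origin, which proves the well-known first assertion. If $\kappa_3=0$ and $Z(\Delta)\le4$, then the origin accounts for all the zeros. As $X$ is bounded, $\Delta$ is positive near $\pm\infty$, and therefore on $\R\setminus\{0\}$.
\end{proof}

\subsection{Comparison with symmetry}

\begin{proof}[Proof of Proposition~\ref{prop:neither}]
Both laws below, and the computation in (i), are from \citet{AMN}.

(i) The law $\frac{\eta}{2}(\delta_{-1}+\delta_1)+(1-\eta)\delta_0$ is symmetric. For $0<\eta<\frac13$, the function $\Delta(\lambda)=\eta(3\eta-1)\lambda^4/24+O(\lambda^6)$ takes negative values.

(ii) The law $\frac1{13}\delta_{-2}+\frac47\delta_{-1/2}+\frac{32}{91}\delta_{5/4}$ is asymmetric, and its first three moments are $0,1,0$. With
\[
q(x)=(x+2)\left(x+\tfrac12\right)\left(x-\tfrac54\right)=x^3+\tfrac54x^2-\tfrac{17}8x-\tfrac54,
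\]
we obtain
\[
q(D)\Delta(\lambda)=q(D)\e^{\lambda^2/2}=\lambda\left(\lambda^2+\tfrac54\lambda+\tfrac78\right)\e^{\lambda^2/2}.
\]
The quadratic factor has no real root. So $Z(\Delta)\le3+1$ by Lemma~\ref{lem:rolle}, and Proposition~\ref{prop:criterion} applies.
\end{proof}

\section{Applications to the standard distributions}\label{sec:standard}

Symmetry and strict sub-Gaussianity each imply $\kappa_3=0$. To prove Proposition~\ref{prop:main}, it remains to see what $\kappa_3=0$ implies in each family. We use the fact, immediate from~\eqref{eq:def}, that strict sub-Gaussianity is preserved by non-constant affine maps and by independent sums.

\subsection{Bernoulli and binomial distributions}

\begin{proof}[Proof of Proposition~\ref{prop:main}, Bernoulli and binomial cases]
Let $X\sim\mathrm{Ber}(p)$ with $0<p<1$. The operator $D(D-1)$ annihilates $1-p+p\e^\lambda$, so $D(D-1)\Delta_\sigma$ is a quadratic polynomial times $\e^{p\lambda+\sigma^2\lambda^2/2}$. Hence $Z(\Delta_\sigma)\le2+2$ for every $\sigma>0$. In particular, $\mathrm{Ber}(\frac12)$ is strictly sub-Gaussian by Proposition~\ref{prop:criterion}.

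For $\mathrm{Bin}(n,p)$ with $n\ge1$, the cumulant $\kappa_3=np(1-p)(1-2p)$ vanishes only at $p=\frac12$. The variable is then symmetric, and it is strictly sub-Gaussian as a sum of independent $\mathrm{Ber}(\frac12)$ variables.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:h}, the function $h$ of $\mathrm{Ber}(p)$ has a single critical point. This was asked by \citet{BK} and proved by \citet{S}; it is also Proposition~4.1 of \citet{AMN}. For $p\ne\frac12$ and $\lambda_0=2\ln\frac{1-p}{p}$, we have $1-p+p\e^{\lambda_0}=\e^{\lambda_0/2}$. Hence $2\K(\lambda_0)=(1-2p)\lambda_0=\lambda_0\K'(\lambda_0)$, that is, $h'(\lambda_0)=0$. This recovers the constant $\sigma_\opt^2=(1-2p)/\lambda_0$ of \citet{KS}.
\end{remark}

\subsection{Beta and uniform distributions}\label{sec:beta}

For $\alpha,\beta>0$, the beta density on $(0,1)$ is proportional to $x^{\alpha-1}(1-x)^{\beta-1}$. The uniform law is the case $\alpha=\beta=1$.

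\begin{proof}[Proof of Proposition~\ref{prop:main}, beta case]
The function
\[
V''(x)=\frac{\alpha-1}{x^2}+\frac{\beta-1}{(1-x)^2}
\]
is convex if $\alpha,\beta\ge1$, non-positive if $\alpha,\beta\le1$, and monotone otherwise. By Lemma~\ref{lem:density} and Proposition~\ref{prop:criterion}, $\kappa_3=0$ implies strict sub-Gaussianity. It also implies $\alpha=\beta$, hence symmetry, by the standard formula
\[
\kappa_3=\frac{2\alpha\beta(\beta-\alpha)}{(\alpha+\beta)^3(\alpha+\beta+1)(\alpha+\beta+2)}.\qedhere
\]
\end{proof}

\subsection{Triangular distribution}

Up to translation, a triangular density equals $\frac{2(a+x)}{a(a+b)}$ on $(-a,0)$ and $\frac{2(b-x)}{b(a+b)}$ on $(0,b)$, where $a,b>0$.

\begin{proof}[Proof of Proposition~\ref{prop:main}, triangular case]
The first three moments are $(b-a)/3$, $(a^2-ab+b^2)/6$ and $(b-a)(a^2+b^2)/10$. Thus $\kappa_3=(b-a)(2a+b)(a+2b)/270$, which vanishes only for $a=b$. Then $X$ has the law of a sum of two independent uniform variables on $(-a/2,a/2)$. It is symmetric, and strictly sub-Gaussian by Section~\ref{sec:beta}.
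\end{proof}

\subsection{Kumaraswamy distribution}

For $\alpha,\beta>0$, the Kumaraswamy density on $(0,1)$ is $f(x)=\alpha\beta x^{\alpha-1}(1-x^\alpha)^{\beta-1}$.

\begin{proof}[Proof of Proposition~\ref{prop:main}, Kumaraswamy case]
Put $a=\alpha-1>-1$, $b=\beta-1>-1$ and $u=\alpha x^\alpha/(1-x^\alpha)$. The function $u$ is positive and increasing, with $xu'=u(u+a+1)$. Starting from $xV'=bu-a$, two differentiations give
\[
x^2V''=a+bu(u+a),\qquad \frac{x^3V'''}{u}=-\frac{2a}{u}+b\big(2u^2+3au+a(a-1)\big).
\]
For $c>0$, the set $\{V''<c\}$ is an interval in each of the following cases.
\begin{itemize}
\item If $b\le0$ and $a\le0$, then $x^2V''\le a+|b|a^2/4\le0$.
\item If $b\le0$ and $a>0$, then $x^2(V''-c)$ is decreasing.
\item If $b>0$ and $a\ge0$, then $x^3V'''/u$ is increasing, so $V'''$ can only change sign from $-$ to $+$.
\item If $b>0$ and $a<0$, then $V'''>0$, since $2u^2+3au+a(a-1)$ has discriminant $a(a+8)<0$.
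\end{itemize}
By Lemma~\ref{lem:density} and Proposition~\ref{prop:criterion}, $\kappa_3=0$ implies strict sub-Gaussianity.

To find an asymmetric example, take $\beta=2$. Then
\begin{equation}\label{eq:moments}
\E[X^k]=\frac{2\alpha^2}{(\alpha+k)(2\alpha+k)}.
\end{equation}
At $\alpha=1$, the first three moments are $\frac13,\frac16,\frac1{10}$, so $\kappa_3=\frac1{135}>0$. At $\alpha=2$, they are $\frac8{15},\frac13,\frac8{35}$, so $\kappa_3=-\frac{32}{23625}<0$. By continuity, $\kappa_3$ vanishes at some $\alpha_*\in(1,2)$, and the law with parameters $(\alpha_*,2)$ is strictly sub-Gaussian. Its support is $[0,1]$, so symmetry would require $f(x)=f(1-x)$. But $f(x)/f(1-x)\sim x^{\alpha_*-2}/\alpha_*\to\infty$ as $x\to0$.
\end{proof}

\begin{remark}
We have checked the hypothesis of Lemma~\ref{lem:density} for all beta and Kumaraswamy parameters. By Proposition~\ref{prop:h}, the optimal proxy variance of each of these laws is the value of $h$ at its only critical point. For the beta law, compare \citet[Section~2]{MA}.
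\end{remark}

\appendix

\section{On the zero-skewness relation for the Kumaraswamy distribution}\label{sec:app}

\citet[Section~4.4]{AMN} take $\kappa_3=0$ to be equivalent to
\begin{equation}\label{eq:wrong}
\alpha=\frac{1}{\beta-(\beta-1)2^{1/\beta}},
\end{equation}
and then examine $h$ numerically along this curve. For $\alpha,\beta>1$, the mode solves $x^\alpha=(\alpha-1)/(\alpha\beta-1)$ and the median solves $x^\alpha=1-2^{-1/\beta}$. Relation~\eqref{eq:wrong} says that these two points coincide, which is a different condition from $\kappa_3=0$. Indeed, for $\beta=2$, formula~\eqref{eq:moments} yields
\[
\kappa_3=\frac{2\alpha^2\,(2+19\alpha+48\alpha^2-3\alpha^3-18\alpha^4)}{(\alpha+1)^3(2\alpha+1)^3(\alpha+2)(\alpha+3)(2\alpha+3)}.
\]
The quartic vanishes at $\alpha_*\approx1.738$. Relation~\eqref{eq:wrong} gives $\alpha=1+1/\sqrt2\approx1.707$, where the quartic equals $9-7\sqrt2/4\ne0$. The curve that was examined thus passes near the strictly sub-Gaussian law found above, but misses it.

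\end{document}
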